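\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\fro[1]{\lVert#1\rVert_F}
\newcommand\err{\operatorname{err}}
\newcommand\cH{\mathcal{H}}
\newcommand\cO{\mathcal{O}}

\title{\LARGE \bf Finite Sample Analysis of Subspace Identification under Arbitrary Feedback and Minimal Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite sample guarantees for subspace identification methods (SIMs) typically require a white input applied in open loop, or excitation of an order that grows with the sample size. We remove both requirements. For a SIM made of least-squares steps and two singular value decompositions, we bound the error in the system matrices under every causal input, including nonlinear and adaptive feedback around an unstable plant. Let $\lambda$ be the smallest eigenvalue of the Gram matrix of the state and a fixed number of input-output samples, and let $R$ be the energy of the data. Once $\lambda$ exceeds a polylogarithmic threshold, the error is $\cO(\sqrt{\log(R/\delta)/\lambda})$ with probability $1-\delta$, simultaneously for all sample sizes. This is the Lai--Wei rate of least squares with measured regressors. With $N$ samples from a stable loop with dither, the bound sharpens to the optimal $\cO(\sqrt{\log(1/\delta)/N})$. Lower bounds, valid near every minimal system and for every input law, show that no estimator improves on the scale $1/\sqrt{\lambda}$.
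\end{abstract}

\section{Introduction} \label{sec1}

Subspace identification methods (SIMs) compute a state-space model by regressions and a singular value decomposition (SVD), without a nonconvex search \cite{Verhaegen1992,Qin2006}. Their validity depends on how the input is generated. Some SIMs can be inconsistent for persistently exciting inputs even in open loop \cite{Jansson1998}. Under feedback, future inputs are correlated with the innovations, and the classical regressions are biased. Methods that first fit a high-order ARX model avoid this bias \cite{Ljung1996,Jansson2003}, and their asymptotic theory covers stationary, sufficiently rich data \cite{Chiuso2005}.

Finite sample analysis of these methods began with \cite{Oymak2019,Tsiamis2019}. He, Ziemann, Rojas and Hjalmarsson \cite{He2024} treated the parsimonious method PARSIM \cite{Qin2005}. Their main theorem assumes a white Gaussian input independent of the noise, and a plant with no poles outside the unit circle. It bounds the error in the system matrices by a quantity of order at least
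\begin{equation} \label{old}
\sqrt{p\log(p/\delta)/N},\qquad p\asymp\log N,
\end{equation}
where $p$ is the past horizon. The sequel \cite{He2025} adds weighting matrices and keeps the white input. Closed-loop bounds were obtained from high-order autoregressions in \cite{Lee2020,Lale2020}, and from instrumental variables in \cite{AlTawaha2026}. The bounds on system matrices in \cite{He2024,He2025,Lale2020} pass through the coefficients of a long regression. They therefore need all $p$ lags to be excited, which already fails for a fixed sum of sinusoids, and they pay for all $p$ lags in the leading term.

A different benchmark comes from stochastic regression. For arbitrary predictable regressors, the squared error of least squares is almost surely $\cO(\log\lambda_{\max}/\lambda_{\min})$, in terms of the eigenvalues of their Gram matrix \cite{Lai1982}. For ARMAX models, extended least squares has such a rate under a positive real condition on the noise model \cite{Lai1986}. Guo and Huang \cite{Guo1989,Huang1990} dispensed with that condition by estimating the innovations from a long regression. Their asymptotic results for polynomial models are the closest in scope to ours, and the first pass of our method is a state-space counterpart of their procedure.

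We show that a SIM reaches this benchmark in finite samples. Our contributions are the following.
\begin{enumerate}
\item We bound the error in the system matrices without assumptions on the input law or on the open-loop poles (Theorem~\ref{main}). Only a regressor of fixed dimension must be excited, at a polylogarithmic level, and $p$ is absent from the leading term.
\item In the setting of \cite{He2024}, the rate \eqref{old} improves to $\sqrt{\log(N/\delta)/N}$, and to $\sqrt{\log(1/\delta)/N}$ for stable plants. These rates extend to dithered feedback and to multisines (Corollary~\ref{cor}).
\item Our measure of excitation also limits the accuracy of every other estimator, for every input law (Theorem~\ref{lower}).
\end{enumerate}
The estimator is not PARSIM, whose regressions are biased in closed loop \cite{Qin2006}. It belongs to the family of SIMs with ARX pre-estimation.

Section~\ref{sec2} describes the model and the method. Section~\ref{sec3} analyzes the ARX step. Section~\ref{sec4} proves the upper and lower bounds, and Section~\ref{sec5} discusses their limitations.

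\textit{Notations:} We write $\norm{\cdot}$, $\fro{\cdot}$, $\langle\cdot,\cdot\rangle$, $\rho(\cdot)$ and $(\cdot)^\dagger$ for the spectral norm, Frobenius norm, Frobenius inner product, spectral radius and pseudo-inverse. The $j$-th largest singular value is $\sigma_j$, and semicolons denote vertical stacking. Signals vanish for $t\le0$, and a signal $a$ is identified with the matrix $[a_1\ \cdots\ a_N]$. The signal $a^{[j]}$ has columns $a^{[j]}_t=(a_{t-j};\ldots;a_{t-1})$, and $q^{-1}$ is the delay operator. Constants, including those hidden in $\lesssim$, $\asymp$ and $\cO$, depend only on the system and on the quantities $\sigma_e$, $s$, $\alpha$ introduced below, unless stated otherwise. They do not depend on the input, $N$, $p$ or $\delta$. Throughout, $0<\delta\le1/3$ and $\ell=\log(1/\delta)$.

\section{Preliminaries} \label{sec2}

\subsection{Model and Assumptions}

We observe $(u_t,y_t)$, $1\le t\le N$, from the system $\theta=(A,B,C,K)$,
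\begin{equation} \label{sys}
x_{t+1}=Ax_t+Bu_t+Ke_t,\qquad y_t=Cx_t+e_t,
\end{equation}
where $x_t\in\mathbb{R}^n$, $u_t\in\mathbb{R}^{n_u}$, $y_t\in\mathbb{R}^{n_y}$ and $x_1=0$.

\begin{assumption} \label{asp}
\begin{enumerate}
\item The matrix $A_c=A-KC$ satisfies $\rho(A_c)<1$. We fix $\alpha\in(\rho(A_c),1)$.
\item The pair $(A,[B\ K])$ is controllable, $(A,C)$ is observable, and $n$ is known.
\item The process $(u_t,e_t)$ is adapted to a filtration $(\mathcal{F}_t)$, and $\mathbb{E}[\exp(a^\top e_t)\mid\mathcal{F}_{t-1}]\le\exp(\sigma_e^2\norm{a}^2/2)$ for all $a$, where $\sigma_e>0$.
\end{enumerate}
\end{assumption}

Thus $u_t$ may be any function, possibly randomized, of the current output and all earlier data.

Put $\zeta_t=(y_t;u_t)$, $n_\zeta=n_y+n_u$ and $D=[K\ B]$. The predictor form of \eqref{sys} is
\begin{equation} \label{pred}
x_{t+1}=A_cx_t+D\zeta_t,\qquad \mu_t=Cx_t,
\end{equation}
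and $y=\mu+e$. It is minimal, since state feedback preserves controllability and output injection preserves observability. Let $\nu\le n$ be its observability index, the least integer for which $(C;\ldots;CA_c^{\nu-1})$ has rank $n$. We use a future horizon $f=s+1$ with $s\ge\nu$. The choice $s=n$ is always allowed, and Lemma~\ref{index} finds $\nu$ from the data.

\subsection{A Two-Pass SIM}

Let $Z_j=\zeta^{[j]}$, let $X$ have columns $x_{t-s}$, and put $\cH(m)=(m^{[s]};m)$ for an $n_y$-dimensional signal $m$. Iterating \eqref{pred} gives
\begin{equation} \label{ext}
\cH(\mu)=\Gamma X+G(\Gamma,D)Z_s .
\end{equation}
Here $\Gamma$ has block rows $\Gamma_{(i)}=CA_c^i$, $0\le i\le s$. For $0\le i\le s$ and $0\le j<s$, block $(i,j)$ of $G(\Gamma,D)$ is $\Gamma_{(i-j-1)}D$ if $i>j$, and zero otherwise. Superscripts $-$ and $+$ select the first and last $s$ block rows. In particular, $\Gamma^-$ is injective and $\Gamma^+=\Gamma^-A_c$.

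Given an approximation $m$ of $\mu$, we define a realization $\mathcal{R}(m)$ by applying MOESP \cite{Verhaegen1992} with input $\zeta$ and output $m$. Let $\Pi=I-Z_s^\dagger Z_s$, let $\hat\Gamma$ hold the $n$ leading left singular vectors of $\cH(m)\Pi$, and let $\hat P=I-\hat\Gamma\hat\Gamma^\top$. Set
\begin{subequations} \label{real}
\begin{align}
&\hat C=\hat\Gamma_{(0)},\qquad \hat A_c=(\hat\Gamma^-)^\dagger\hat\Gamma^+,\\
&\hat D\in\arg\min_{D'}\fro{\hat P(\cH(m)Z_s^\dagger-G(\hat\Gamma,D'))},\label{realD}\\
&[\hat K\ \hat B]=\hat D,\qquad \hat A=\hat A_c+\hat K\hat C .
\end{align}
\end{subequations}
The method has three steps.

\textit{Step 1.} Fit a regularized ARX model of order $p\ge1$:
\begin{equation} \label{arx}
\hat h=yZ_p^\top(I+Z_pZ_p^\top)^{-1},\qquad \hat\mu=\hat hZ_p .
\end{equation}

\textit{Step 2.} Compute $\hat\Gamma$ from $m=\hat\mu$, and put
\begin{equation}
\hat\Lambda=\hat\Gamma_{(s)}(\hat\Gamma^-)^\dagger,\qquad
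\hat\Phi=\big((\hat\Gamma^-)^\dagger\hat\mu^{[s]};\,Z_s\big).
\end{equation}
Let $\hat W$ be the monic filter $\hat Wa=a-\hat\Lambda a^{[s]}$. Set
\begin{equation} \label{second}
\hat\Theta\in\arg\min_\Theta\fro{y-\hat W^{-1}(\Theta\hat\Phi)},\quad
\tilde\mu=\hat W^{-1}(\hat\Theta\hat\Phi).
\end{equation}
This is linear least squares in $n_y(n+sn_\zeta)$ unknowns.

\textit{Step 3.} Return $\hat\theta=\mathcal{R}(\tilde\mu)$.

Following a long regression by a filtered or weighted short one is a classical idea \cite{Mayne1982,Hannan1982,Galrinho2019}. The version in Step 2 needs no canonical form, and it can be analyzed however ill-conditioned the data are.

\subsection{Problem and Roadmap Ahead}

We measure the error in the coordinates of the true system:
\begin{multline} \label{errdef}
\err(\hat\theta,\theta)=\inf_{\det T\ne0}\max\big\{\norm{T^{-1}\hat AT-A},\ \norm{\hat CT-C},\\
\norm{T^{-1}\hat B-B},\ \norm{T^{-1}\hat K-K}\big\}.
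\end{multline}
Our upper bounds hold with a $T$ satisfying $\norm{T},\norm{T^{-1}}\lesssim1$. Hence they also hold in the coordinates of the estimate, which are used in \cite{He2024}.

\begin{definition}
Let $\Psi=(X;Z_s)$. The excitation and the energy of the experiment are
\begin{equation}
\lambda=\lambda_{\min}(\Psi\Psi^\top),\qquad R=2+\fro{\zeta}^2 .
\end{equation}
Put $r=\sqrt{p^2+\ell}$. The burn-in condition is
\begin{equation} \label{burn}
\alpha^pR\le1,\qquad \lambda\ge c_0r^2,
\end{equation}
where $c_0\ge16$ is a sufficiently large constant.
\end{definition}

Since $A_c$ is stable, $\fro{x}$, $\fro{e}$ and $\fro{\Psi}$ are $\cO(\sqrt R)$ on every sample path.

We first show that $\fro{\hat\mu-\mu}\lesssim r$, which needs no excitation. Next, $\mathcal{R}$ converts a prediction error into a parameter error at the cost of a factor $\cO(1/\sqrt\lambda)$. Finally, Step 2 replaces $r$ by the error of a regression of fixed dimension, up to a remainder $\cO(r^2/\sqrt\lambda)$.

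\section{Finite Sample Analysis of the ARX Model} \label{sec3}

Our main probabilistic tool is the following inequality.

\begin{lemma}[Theorem 1 in \cite{Abbasi2011}] \label{sn}
Let $w_t$ be scalar, adapted and conditionally $\sigma$-sub-Gaussian. Let the columns of $\Phi$ be predictable, and let $\Sigma\succ0$ be deterministic. For any $\delta'\in(0,1)$, with probability at least $1-\delta'$, for all $N$,
\begin{multline*}
\norm{w\Phi^\top(\Sigma+\Phi\Phi^\top)^{-1/2}}^2\\
\le\sigma^2\big(\log\det(I+\Sigma^{-1}\Phi\Phi^\top)+2\log(1/\delta')\big).
\end{multline*}
\end{lemma}

\subsection{Persistence of Excitation}

The main theorem is stated in terms of the realized value of $\lambda$. For comparison with earlier work, we estimate it for two classes of inputs. The argument follows \cite{LaiExc1986}; see also \cite{Willems2005}.

\begin{lemma} \label{pe}
Let the $e_t$ be i.i.d.\ $\mathcal{N}(0,\sigma_e^2I)$, let $\kappa\ge1$, and suppose that one of the following holds.
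\begin{enumerate}
\item[(a)] $u_t=\pi_t(y_1,\ldots,y_t,u_1,\ldots,u_{t-1})+d_t$, where the $\pi_t$ are measurable maps and the $d_t$ are i.i.d.\ $\mathcal{N}(0,\sigma_u^2I)$, $\sigma_u>0$, independent of $e$.
\item[(b)] $u$ is deterministic and $u^{[n+s]}(u^{[n+s]})^\top\succcurlyeq(N/\kappa)I$.
\end{enumerate}
If $N/\ell$ exceeds a constant, then with probability at least $1-\delta$, $\fro{u}^2\le\kappa N$ implies $\lambda\gtrsim N$. The constants may also depend on $\kappa$ and $\sigma_u$.
\end{lemma}

\begin{proof}
Put $v=(u;e)$ and $V=v^{[n+s]}$. By \eqref{sys}, $\Psi$ is a fixed invertible linear transform of $(X;v^{[s]})$. Let $z=a_0^\top X+a_1^\top v^{[s]}$ and $\chi=\det(I-q^{-1}A)$. The Cayley--Hamilton theorem gives $\chi z=b^\top V$, with $b$ linear in $(a_0;a_1)$. If $b=0$, the impulse response from $v$ to $z$ vanishes, so $a_1=0$ and, by controllability, $a_0=0$. Hence $\norm{b}\gtrsim\norm{(a_0;a_1)}$. As $\norm{\chi z}\lesssim\norm{z}$, we obtain $\lambda\gtrsim\lambda_{\min}(VV^\top)$.

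Order the rows $V_i$ of $V$ chronologically, with $e$ before $u$ at each lag. In case (b), move all input rows to the front. Every other row has the form $V_i=g+w$. Here $w$ is a delayed coordinate of $e$ or $d$, and both $g_t$ and column $t$ of the preceding rows are determined before $w_t$ is drawn. Apply chi-square tail bounds and Lemma~\ref{sn} with $\Sigma=NI$ to these finitely many rows. With probability at least $1-\delta$, if $\fro{u}^2\le\kappa N$, then $\fro{V}^2\lesssim N$, $\norm{w}^2\asymp N$, and the inner products of $w$ with $g$ and with $V_j$, $j<i$, are $\cO(\sqrt{N\ell})$.

For a unit vector $a$, taking the inner product of $a^\top V$ with $w$ now gives
\[
|a_i|\lesssim\norm{a^\top V}/\sqrt N+\sqrt{\ell/N}+\textstyle\sum_{j>i}|a_j| .
\]
Backward induction removes the sum. In case (b), the hypothesis on $u$ then gives the same bound for the coefficients of the input rows. Thus $1\lesssim\norm{a^\top V}/\sqrt N+\sqrt{\ell/N}$, which proves the claim.
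\end{proof}

\begin{remark} \label{weaker}
Exciting $\Psi$ is weaker than exciting $Z_p$. If $p\ge n+s$ and $\alpha^pR\le1$, then \eqref{pred} gives $\Psi=SZ_p+\cO(1)$, where $\lambda_{\min}(SS^\top)\gtrsim1$ by controllability. Hence $1+\lambda\gtrsim\lambda_{\min}(Z_pZ_p^\top)$. The converse fails. A multisine with enough frequencies satisfies (b), but a fixed polynomial in $q^{-1}$ annihilates it after finitely many samples. So $\lambda_{\min}(Z_pZ_p^\top)$ stays bounded for large $p$, while $\lambda\gtrsim N$.
\end{remark}

\subsection{Stochastic Error}

Let $\omega_j=\fro{eZ_j^\top(I+Z_jZ_j^\top)^{-1/2}}$, and let $\mathcal{E}_1$ be the event that, for all $j$ and $N$,
\begin{equation} \label{E1}
\omega_j^2\le n_y\sigma_e^2\big(jn_\zeta\log R+2\log(2^{j+1}n_y/\delta)\big).
\end{equation}
Hadamard's inequality gives $\det(I+Z_jZ_j^\top)\le R^{jn_\zeta}$. Applying Lemma~\ref{sn} to each row of $e$ and each $j$, with $\delta'=\delta/(2^{j+1}n_y)$, we get $\mathbb{P}(\mathcal{E}_1)\ge1-\delta/2$. If $\alpha^pR\le1$, then $\log R\lesssim p$, so on $\mathcal{E}_1$ we have $\omega_j\lesssim r$ for $j\lesssim p$.

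\subsection{Truncation Bias}

\begin{lemma} \label{first}
On $\mathcal{E}_1$, if $\alpha^pR\le1$, then $\fro{\hat h}\lesssim r$ and $\fro{\hat\mu-\mu}\lesssim r$.
\end{lemma}

\begin{proof}
Write $\mu=hZ_p+\Delta$, where $h=[CA_c^{p-1}D\ \cdots\ CD]$ and $\Delta_t=CA_c^px_{t-p}$. Then $\fro{h}\lesssim1$ and $\fro{\Delta}\lesssim\alpha^p\sqrt R\le1$. With $Q=I+Z_pZ_p^\top$,
\[
(\hat h-h)Q^{1/2}=(eZ_p^\top+\Delta Z_p^\top-h)Q^{-1/2}.
\]
The right side has Frobenius norm $\cO(r)$. The squared Frobenius norm of the left side is $\fro{\hat h-h}^2+\fro{(\hat h-h)Z_p}^2$.
\end{proof}

The regressors of Step 2 depend on the entire record, so they are not predictable. We handle them by a bound that is uniform over filters. Let $\bar\alpha\in(\alpha,1)$ be a constant, to be fixed in Lemma~\ref{stable}. For $g=\sum_{j\ge0}g_jq^{-j}$ and $F=\sum_{j\ge1}F_jq^{-j}$, put
\[
\norm{g}_*=\sum_j\frac{\norm{g_j}}{\bar\alpha^{j}},\qquad
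|F|^2=\sum_j\frac{\fro{F_j}^2}{\bar\alpha^{2\max(j-p,0)}} .
\]
The norm $\norm{\cdot}_*$ is submultiplicative, and the triangle inequality gives
\begin{equation} \label{alg}
\fro{ga}\le\norm{g}_*\fro{a},\qquad |gF|\le\norm{g}_*|F| .
\end{equation}
The signals $\mu$ and $\Psi$ have the form $F\zeta$ with $|F|\lesssim1$. Under the conditions of Lemma~\ref{first}, $\hat\mu$ has this form with $|F|\lesssim r$.

\begin{lemma} \label{cross}
On $\mathcal{E}_1$, if $\alpha^pR\le1$, then every strictly causal $n_y\times n_\zeta$ filter $F$ satisfies
\[
|\langle e,F\zeta\rangle|\lesssim r\,(\fro{F\zeta}+|F|).
\]
\end{lemma}

\begin{proof}
Choose an integer $j$ with $p\le j\lesssim p$ and $\bar\alpha^{j-p}\le\alpha^p$. Write $F\zeta=HZ_j+\Delta$, where $H$ collects the first $j$ coefficients. By Cauchy--Schwarz, $\sum_{i>j}\norm{F_i}\lesssim\alpha^p|F|$, so $\fro{\Delta}\lesssim\alpha^p\sqrt R\,|F|$. Therefore $\fro{\Delta}$ and $|\langle e,\Delta\rangle|$ are both $\cO(|F|)$. Finally,
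\[
|\langle e,HZ_j\rangle|\le\omega_j(\fro{H}+\fro{HZ_j})\lesssim r(|F|+\fro{F\zeta}).
\]
\end{proof}

\section{Robustness of the Realization} \label{sec4}

\subsection{From Predictions to System Matrices}

The next lemma is deterministic. It involves no upper bound on the size of the data.

\begin{lemma} \label{robust}
Suppose $\lambda>0$ and $\fro{m-\mu}\le\varepsilon\sqrt\lambda$, with $\varepsilon$ below a sufficiently small constant. Then $T=\hat\Gamma^\top\Gamma$ satisfies $\norm{T},\norm{T^{-1}}\lesssim1$ and $\norm{\hat\Gamma T-\Gamma}\lesssim\varepsilon$. With this $T$, the four errors of $\mathcal{R}(m)$ in \eqref{errdef} are $\cO(\varepsilon)$.
\end{lemma}

\begin{proof}
Let $\Xi=\cH(m-\mu)$, so $\norm{\Xi}\le\varepsilon\sqrt{f\lambda}$. By \eqref{ext}, $\cH(m)\Pi=\Gamma X\Pi+\Xi\Pi$. Hence $\norm{\hat P\cH(m)\Pi}=\sigma_{n+1}(\cH(m)\Pi)\le\norm{\Xi}$, and $\norm{\hat P\Gamma X\Pi}\le2\norm{\Xi}$. The identity
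\[
\hat P\Gamma X\Pi=\begin{bmatrix}\hat P\Gamma&-\hat P\Gamma XZ_s^\dagger\end{bmatrix}\Psi
\]
then yields
\begin{equation} \label{two}
\max\{\norm{\hat P\Gamma},\ \norm{\hat P\Gamma XZ_s^\dagger}\}\le2\sqrt f\,\varepsilon .
\end{equation}
So $\tilde\Gamma:=\hat\Gamma T=\Gamma-\hat P\Gamma$ is within $\cO(\varepsilon)$ of $\Gamma$. The singular values of $T$ are those of $\tilde\Gamma$, which bounds $T$ and $T^{-1}$. Since $\Gamma^-$ is injective,
\[
T^{-1}\hat A_cT=(\tilde\Gamma^-)^\dagger\tilde\Gamma^+=A_c+\cO(\varepsilon),
\]
and likewise $\hat CT=C+\cO(\varepsilon)$.

We claim that $\mathcal{L}:D'\mapsto(I-\Gamma\Gamma^\dagger)G(\Gamma,D')$ is injective. If $D'\ne0$, there is a least $j<s$ with $CA_c^jD'\ne0$. Block column $s-1-j$ of $G(\Gamma,D')$ then vanishes in its first $s$ blocks but not in the last. As $\Gamma^-$ is injective, this block column is not in the range of $\Gamma$, proving the claim.

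The map $\hat{\mathcal{L}}:D'\mapsto\hat PG(\tilde\Gamma,D')$ is within $\cO(\varepsilon)$ of $\mathcal{L}$, so its smallest singular value is bounded below. By \eqref{ext}, \eqref{two} and $\norm{Z_s^\dagger}\le\lambda^{-1/2}$,
\[
\hat P\cH(m)Z_s^\dagger=\hat{\mathcal{L}}(D)+\cO(\varepsilon).
\]
Since $G(\hat\Gamma,D')=G(\tilde\Gamma,T^{-1}D')$, the solution of \eqref{realD} obeys $T^{-1}\hat D=D+\cO(\varepsilon)$. The bound on $\hat A$ follows.
\end{proof}

\subsection{Overall Bound on the Prediction Error}

Let $\Lambda=\Gamma_{(s)}(\Gamma^-)^\dagger$ and $Wa=a-\Lambda a^{[s]}$. The next lemma is a block version of Kumaresan's observation on minimum-norm prediction filters \cite{Kumaresan1983}.

\begin{lemma} \label{stable}
There is $\bar\alpha\in(\alpha,1)$ with $\norm{W^{-1}}_*<\infty$.
\end{lemma}

\begin{proof}
The state matrix of $W^{-1}$ is $\mathcal{C}=\mathcal{S}+(0;\ldots;0;\Lambda)$, where $\mathcal{S}$ is the block upward shift. We have $\mathcal{C}\Gamma^-=\Gamma^-A_c$, and $\Lambda$ vanishes on the orthogonal complement of the range of $\Gamma^-$. So each eigenvalue of $\mathcal{C}$ is an eigenvalue of $A_c$, or of the compression of $\mathcal{S}$ to that complement. In the second case it equals $v^*\mathcal{S}v$ for a complex unit vector $v$. As $\norm{\mathcal{S}}\le1$, the inequality $|v^*\mathcal{S}v|\ge1$ would make $v$ an eigenvector of $\mathcal{S}$ with a unimodular eigenvalue. But $\mathcal{S}$ is nilpotent. Hence $\rho(\mathcal{C})<1$, and any $\bar\alpha\in(\max\{\alpha,\rho(\mathcal{C})\},1)$ works.
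\end{proof}

Define the linear map $J\Theta=W^{-1}(\Theta\Psi)$. By \eqref{alg},
\begin{equation} \label{Jlow}
\fro{J\Theta}\asymp\fro{\Theta\Psi}\ge\sqrt\lambda\,\fro{\Theta}.
\end{equation}
Let $\vartheta$ be the Frobenius norm of the orthogonal projection of $e$ onto the range of $J$. It is the error that Step 2 would make if the state and $W$ were known.

\begin{lemma} \label{oracle}
On $\mathcal{E}_1$, if \eqref{burn} holds, then $\vartheta\lesssim r$ and
\begin{equation}
\fro{\tilde\mu-\mu}\le\vartheta+\cO(r^2/\sqrt\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Put $\varepsilon=r/\sqrt\lambda\le c_0^{-1/2}$. Lemma~\ref{cross} and \eqref{Jlow} give $|\langle e,J\Theta\rangle|\lesssim r\fro{J\Theta}$, so $\vartheta\lesssim r$.

By Lemmas~\ref{first} and~\ref{robust}, the matrix $\hat\Gamma$ of Step 2 satisfies $\tilde\Gamma=\hat\Gamma T=\Gamma+\cO(\varepsilon)$. Replacing $\hat\Gamma$ by $\tilde\Gamma$ changes neither $\hat\Lambda$ nor the row space of $\hat\Phi$. Thus $\hat\Lambda=\Lambda+\cO(\varepsilon)$, and a Neumann series gives
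\begin{equation} \label{Wdiff}
\norm{\hat W^{-1}-W^{-1}}_*\lesssim\varepsilon .
\end{equation}
Let $S=(\tilde\Gamma^-)^\dagger\Gamma^-=I+\cO(\varepsilon)$. By \eqref{ext}, $\hat\Phi$ has the same row space as
\[
\hat\Psi=(X+\eta;Z_s),\qquad \eta=S^{-1}(\tilde\Gamma^-)^\dagger(\hat\mu-\mu)^{[s]} .
\]
Here $\fro{\eta}\lesssim r$, and $\eta=F\zeta$ with $|F|\lesssim r$. So $\tilde\mu$ is the projection of $y=\mu+e$ onto the range of $\hat J\Theta=\hat W^{-1}(\Theta\hat\Psi)$. We treat $\mu$ and $e$ separately, writing $\Theta_1$ for the first $n$ columns of $\Theta$.

By \eqref{ext}, $\hat W\mu=\Theta^\circ\Psi$ with $\Theta^\circ=[-\hat\Lambda\ \ I]\,[\Gamma\ \ G(\Gamma,D)]$. Its first block is $\Theta^\circ_1=(\Lambda-\hat\Lambda)\Gamma^-=\cO(\varepsilon)$. Consequently
\begin{equation} \label{bias}
\fro{\hat J\Theta^\circ-\mu}=\fro{\hat W^{-1}(\Theta_1^\circ\eta)}\lesssim\varepsilon r .
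\end{equation}

For arbitrary $\Theta$,
\[
(\hat J-J)\Theta=(\hat W^{-1}-W^{-1})(\Theta\Psi)+\hat W^{-1}(\Theta_1\eta).
\]
By \eqref{Jlow} and \eqref{Wdiff}, this signal has norm $\cO(\varepsilon\fro{J\Theta})$. By \eqref{alg}, it equals $F\zeta$ with $|F|\lesssim r\fro{\Theta}\lesssim\varepsilon\fro{J\Theta}$. Lemma~\ref{cross} therefore gives
\[
|\langle e,(\hat J-J)\Theta\rangle|\lesssim\varepsilon r\fro{J\Theta}.
\]
The projection of $e$ onto the range of $\hat J$ thus has norm
\[
\sup_{\Theta\ne0}\frac{\langle e,\hat J\Theta\rangle}{\fro{\hat J\Theta}}
\le\frac{\vartheta+\cO(\varepsilon r)}{1-\cO(\varepsilon)}\le\vartheta+\cO(\varepsilon r).
\]
Adding \eqref{bias} completes the proof.
\end{proof}

\subsection{Bounds on System Matrices}

We can now state the main result.

\begin{theorem} \label{main}
Let Assumption~\ref{asp} hold, let $s\ge\nu$, and let $\Sigma\succ0$ be deterministic. With probability at least $1-\delta$, for all $N$ and $p$ such that \eqref{burn} holds and $\Psi\Psi^\top\succcurlyeq\Sigma$,
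\begin{equation} \label{mainbound}
\err(\hat\theta,\theta)\le c_1\sqrt{\frac{L+\log(1/\delta)}{\lambda}}+c_1\frac{p^2}{\lambda},
\end{equation}
where $L=\log\det(\Sigma^{-1}\Psi\Psi^\top)$. The same statement holds without reference to $\Sigma$ for
\begin{equation} \label{Lfree}
L=\log(\norm{\Psi}^2/\lambda)+\log\log\lambda\lesssim\log R .
\end{equation}
The constants $c_0,c_1$ depend only on $\theta$, $\sigma_e$, $s$ and $\alpha$.
\end{theorem}

\begin{proof}
Write $(J\Theta)_t=J_t\operatorname{vec}\Theta$. The matrices $J_t$ are predictable and do not depend on $N$ or $p$. With $\mathcal{I}=\sum_{t\le N}J_t^\top J_t$,
\[
\vartheta=\Big\lVert\mathcal{I}^{-1/2}\sum_{t\le N}J_t^\top e_t\Big\rVert .
\]
By \eqref{Jlow}, $\mathcal{I}$ lies between two constant multiples of $\Psi\Psi^\top\otimes I$. For each $i\le n_y$, apply Lemma~\ref{sn} to row $i$ of $e$ and row $i$ of $J_t$, with regularizer $\Sigma\otimes I$ and $\delta'=\delta/(2n_y)$. Each of these regressors has Gram matrix at most $\mathcal{I}$. If $\Sigma\preccurlyeq\Psi\Psi^\top$, then $\Sigma\otimes I+\mathcal{I}$ is at most a constant multiple of $\mathcal{I}$, and the log-determinants are $\cO(1+L)$. Summing over $i$, with probability at least $1-\delta/2$,
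\begin{equation} \label{E2}
\vartheta^2\lesssim L+\ell\quad\text{for all $N$ with }\Psi\Psi^\top\succcurlyeq\Sigma .
\end{equation}

Intersect this event with $\mathcal{E}_1$. By Lemma~\ref{oracle}, $\fro{\tilde\mu-\mu}\lesssim r$, so Lemma~\ref{robust} applies to $m=\tilde\mu$ when $c_0$ is large. The two lemmas give
\[
\err(\hat\theta,\theta)\lesssim\vartheta/\sqrt\lambda+(p^2+\ell)/\lambda .
\]
Since $\ell\le\lambda$, this is \eqref{mainbound}. For \eqref{Lfree}, take a union bound in \eqref{E2} over $\Sigma=2^jI$, $j\ge1$, with $\delta$ replaced by $\delta/(2j^2)$, and use $j=\lfloor\log_2\lambda\rfloor$.
\end{proof}

\begin{corollary} \label{cor}
In the setting of Lemma~\ref{pe}, suppose that $N/(p^4+\ell)$ exceeds a constant. With probability at least $1-2\delta$, if $\fro{u}^2\le\kappa N$ and $\alpha^pR\le1$, then
\begin{equation}
\err(\hat\theta,\theta)\lesssim\sqrt{\frac{\log(2+R/N)+\log(1/\delta)}{N}} .
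\end{equation}
\end{corollary}

\begin{proof}
By Lemma~\ref{pe}, we may take for $\Sigma$ a small constant multiple of $NI$. Then $L\lesssim\log(2+R/N)$ and $p^2/\lambda\lesssim N^{-1/2}$.
\end{proof}

These results have the following consequences.
\begin{enumerate}
\item In the setting of \cite{He2024}, $\pi_t=0$ and $\rho(A)\le1$, so $\mathbb{E}R\lesssim N^{2n}$. By Gaussian concentration, $R\lesssim\ell\,\mathbb{E}R$ and $\fro{u}^2\lesssim N$ with probability at least $1-\delta$. For $p=\lceil\beta\log N\rceil$ with $\beta$ large, the error is $\cO(\sqrt{(\log N+\ell)/N})$. The two logarithms are added, whereas in \eqref{old} they are multiplied.
\item If the plant is stable and $\pi_t=0$, or if $\pi_t$ is a fixed internally stabilizing linear controller, then $\zeta$ is a stable filter of $(e,d)$. So $R\lesssim N$ with probability at least $1-\delta$, and the error is $\cO(\sqrt{\ell/N})$, with constants depending on the loop.
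\item The horizon may depend on the data, and the experiment may be stopped at any time. Take $p=\lceil\beta\log R\rceil$ with $\beta\ge1/\log(1/\alpha)$, and let $\delta\downarrow0$. For any input, $\err(\hat\theta,\theta)\to0$ almost surely on $\{\lambda/\log^2R\to\infty\}$. On $\{\lambda/\log^3R\to\infty\}$ the rate is $\sqrt{\log R/\lambda}$, as in \cite{Lai1982}, and no positive real condition is needed.
\end{enumerate}

The least excitation is required when $s=\nu$, and this value can be found without a tuning parameter. For $1\le s\le n$, let $\Pi_s=I-Z_s^\dagger Z_s$ and $k_s=\sigma_n(\hat\mu^{[s]}\Pi_s)$, with $k_s=0$ if the rank is below $n$. Let $\hat\nu$ be the least $s$ with $k_s^2\ge\max_jk_j$, or $n$ if there is none.

\begin{lemma} \label{index}
Let $\lambda$ be defined with $s=\nu$. On $\mathcal{E}_1$, if $\alpha^pR\le1$ and $\lambda/r^4$ exceeds a constant, then $\hat\nu=\nu$.
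\end{lemma}

\begin{proof}
Write $X_s$ for $X$, and put
\[
\tau_s=\sigma_n(X_s\Pi_s)=\min_{\norm{a}=1,\,b}\norm{a^\top X_s+b^\top Z_s}.
\]
Then $\tau_\nu\ge\sqrt\lambda$. For $s\ge\nu$, delaying the minimizing signal for $\nu$ by $s-\nu$ samples shows that $\tau_s\le\tau_\nu$. By \eqref{ext} and Lemma~\ref{first}, $k_s$ is within $\cO(r)$ of $\sigma_n(\Gamma^-X_s\Pi_s)$. The latter is zero for $s<\nu$ and of order $\tau_s$ for $s\ge\nu$. Hence $\max_jk_j\asymp k_\nu\asymp\tau_\nu$, which exceeds a large multiple of $r^2$. So $s=\nu$ passes the test, and no smaller $s$ does.
\end{proof}

\subsection{Lower Bounds}

For noise-free data, rank conditions of the type $\lambda>0$ characterize identifiability \cite{Camlibel2024}. We prove a quantitative counterpart. Let $s=\nu$, and let the $e_t$ be i.i.d.\ $\mathcal{N}(0,\sigma_e^2I)$. An input law specifies $u_t$ as a measurable function of $y_1,\ldots,y_t$ and an independent random seed, and the same law is applied to every candidate system. Part (a) below uses change of measure, as \cite{Jedra2019} does for fully observed systems. Part (b) concerns the realized excitation, whose weakest direction may be random.

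\begin{theorem} \label{lower}
For every $\theta$ satisfying Assumption~\ref{asp}, there are constants $\bar a,c_2,c_3>0$ and a smooth family $\theta_a$, $a\in\mathbb{R}^{n+\nu n_\zeta}$, $\norm{a}\le\bar a$, with $\theta_0=\theta$. Its members satisfy Assumption~\ref{asp} with the same $n$ and $\nu$. The following hold for every input law, every $N$ and every estimator $\check\theta$, where $\mathbb{P}_a$ and $\lambda_a$ denote the law and the excitation under $\theta_a$.
\begin{enumerate}
\item[(a)] Suppose $\mathbb{E}_0\norm{\Psi}^2<\infty$, and let $\bar\lambda=\lambda_{\min}(\mathbb{E}_0\Psi\Psi^\top)$. If $\delta\le1/16$, then for some $a$,
\[
\mathbb{P}_a\Big(\err(\check\theta,\theta_a)\ge c_2\min\big\{1,(\ell/\bar\lambda)^{1/2}\big\}\Big)\ge\delta .
\]
\item[(b)] Fix $p$ and $\gamma>0$. Let $\mathcal{A}_a$ be the event that \eqref{burn} holds for $\lambda_a$ and $\err(\check\theta,\theta_a)\le\gamma/\sqrt{\lambda_a}$. The average of $\mathbb{P}_a(\mathcal{A}_a)$ over $\norm{a}\le\bar a$ is at most $c_3\gamma+\delta$.
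\end{enumerate}
\end{theorem}

\begin{proof}
\textit{The family.} By the definition of $\nu$, there is $\xi$ with $CA_c^j\xi=0$ for $j<\nu-1$ and $CA_c^{\nu-1}\xi\ne0$. For $a=(a_0;a_1;\ldots;a_\nu)$, let $\theta_a$ have predictor form $(A_a,D_a,C)$, where
\[
A_a=A_c+\xi a_0^\top,\qquad D_a=D+\sum_{j=1}^\nu A_a^{j-1}\xi a_j^\top .
\]
Since $A_a^j\xi-A_c^j\xi$ lies in the span of the $A_c^i\xi$, $i<j$, we have $CA_a^j\xi=CA_c^j\xi$ for $j<\nu$. Choose $\bar a$ so small that, for $\norm{a}\le2\bar a$, the system $\theta_a$ is minimal with index $\nu$ and $\rho(A_a)<\alpha$. By compactness, the constants in Lemmas~\ref{first} and~\ref{cross} are uniform on this ball.

Let $x^a$, $\mu^a$ and $\Psi^a$ be obtained by driving the predictor of $\theta_a$ with the data. The likelihood $\mathsf{p}_a$ of the data is proportional to $\exp(-\fro{y-\mu^a}^2/2\sigma_e^2)$, with a factor independent of $a$. Define, also for nonpositive $t$,
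\[
\bar x^a_t=x^a_t+\sum_{j=2}^{\nu}\sum_{i=0}^{j-2}A_a^{j-2-i}\xi a_j^\top\zeta_{t+i},
\]
and let $\bar\Psi^a$ have columns $\bar\psi^a_t=(\bar x^a_{t-\nu};\zeta^{[\nu]}_t)$. These vanish for $t\le1$. The matrix $\bar\Psi^a$ is a bounded, unit block-triangular transform of $\Psi^a$, so the smallest eigenvalue of its Gram matrix is of order $\lambda_a$. Substitution gives $C\bar x_t^a=\mu_t^a$ and
\begin{equation} \label{aux}
\bar x^a_{t+1}=A_c\bar x^a_t+D\zeta_t+\xi a^\top\bar\psi^a_{t+\nu}.
\end{equation}
The difference $\bar x^{a+b}-\bar x^a$ therefore has state matrix $A_{a+b}$ and input $\xi b^\top\bar\psi^a_{t+\nu}$. Hence
\begin{equation} \label{diff}
\mu^{a+b}-\mu^a=g_{a+b}(b^\top\bar\Psi^a),\quad
g_a=\sum_{i\ge0}CA_a^{\nu-1+i}\xi\,q^{-i}.
\end{equation}

By controllability, the first $n+\nu$ coefficients of the filter $\zeta\mapsto b^\top\bar\Psi^a$ have norm $\gtrsim\norm{b}$. The leading coefficient of $g_{a+b}$ is fixed and nonzero. By \eqref{diff}, the first $n+\nu$ Markov parameters of the two predictors thus differ by $\gtrsim\norm{b}$. These parameters are similarity invariant and locally Lipschitz in the system matrices. So, for any $\check\theta$ and any $a$, $a+b$ in the ball,
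\begin{equation} \label{sep}
\err(\check\theta,\theta_a)+\err(\check\theta,\theta_{a+b})\gtrsim\norm{b}.
\end{equation}

\textit{Part (a).} Take $b$ along an eigenvector for $\bar\lambda$. By \eqref{diff},
\[
\mathrm{KL}(\mathbb{P}_0\,\|\,\mathbb{P}_b)=\mathbb{E}_0\fro{\mu^b-\mu^0}^2/2\sigma_e^2\lesssim\norm{b}^2\bar\lambda .
\]
We can thus choose $\norm{b}\asymp\min\{1,(\ell/\bar\lambda)^{1/2}\}$ with $\norm{b}\le\bar a$ and $\mathrm{KL}\le\ell/2$. By the Bretagnolle--Huber inequality \cite{Tsybakov2009}, the two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})\ge\frac12\sqrt\delta\ge2\delta$. Apply this to the test that selects the system with the smaller value of $\err(\check\theta,\cdot)$, and use \eqref{sep}.

\textit{Part (b).} Fix the data. Let $\mathcal{U}$ be the set of $a$, $\norm{a}\le\bar a$, for which $\mathcal{A}_a$ holds and $e^a=y-\mu^a$ satisfies \eqref{E1} for all $j$. Suppose $\mathcal{U}$ is nonempty. The last term of \eqref{aux} does not reach the output within $\nu-1$ steps, so
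\[
(\mu^a)^{[\nu]}=[\Gamma^-\ \ G(\Gamma,D)^-]\,\bar\Psi^a .
\]
By Lemma~\ref{first}, every $\mu^a$ with $a\in\mathcal{U}$ is within $\cO(r)$ of $\hat\mu$. As $\Gamma^-$ is injective, $\fro{\bar\Psi^a-\bar\Psi^{a'}}\lesssim r$ for $a,a'\in\mathcal{U}$. By \eqref{burn}, all $\lambda_a$ with $a\in\mathcal{U}$ are then comparable to one of them, say $\lambda_*$. Moreover, a single unit vector $b$ satisfies $\norm{b^\top\bar\Psi^a}\lesssim\sqrt{\lambda_*}$ on $\mathcal{U}$. By \eqref{sep}, the diameter of $\mathcal{U}$ is at most some $\tau_0\asymp\gamma/\sqrt{\lambda_*}$.

For $c_0$ large we have $\lambda_*^{-1/2}\le\bar a$. Take $a\in\mathcal{U}$ and $0<\tau\le\lambda_*^{-1/2}$, and put $\Delta_\pm=\mu^{a\pm\tau b}-\mu^a$. By \eqref{diff}, $\fro{\Delta_\pm}\lesssim1$ and
\[
\Delta_++\Delta_-=\tau\,(g_{a+\tau b}-g_{a-\tau b})(b^\top\bar\Psi^a).
\]
The map $a\mapsto g_a$ is Lipschitz for $\norm{\cdot}_*$. Lemma~\ref{cross} therefore gives $|\langle e^a,\Delta_++\Delta_-\rangle|\lesssim r\tau^2\sqrt{\lambda_*}\lesssim1$. Expanding the squares in the likelihood, we get $\mathsf{p}_{a+\tau b}\,\mathsf{p}_{a-\tau b}\gtrsim\mathsf{p}_a^2$, and so
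\[
\mathsf{p}_{a+\tau b}+\mathsf{p}_{a-\tau b}\gtrsim\mathsf{p}_a .
\]
We may assume that $\gamma$ is small, since otherwise the claim is trivial. Then there are $\asymp1/\gamma$ admissible values $\tau=2j\tau_0$, $j\ge1$, and the translates $\mathcal{U}\pm2j\tau_0b$ are disjoint. Summing over them,
\[
\int_{\mathcal{U}}\mathsf{p}_a\,da\lesssim\gamma\int_{\norm{a}\le2\bar a}\mathsf{p}_a\,da .
\]
Integrate over the data and apply Fubini's theorem. The average of $\mathbb{P}_a(a\in\mathcal{U})$ is $\cO(\gamma)$, and \eqref{E1} fails under $\mathbb{P}_a$ with probability at most $\delta$.
\end{proof}

For a stable loop with dither, $\bar\lambda\lesssim N$, so part (a) matches Corollary~\ref{cor} in both $N$ and $\delta$. For a general input law, part (b) shows that the leading term of \eqref{mainbound} with $s=\nu$ is optimal, at fixed confidence, up to the factor $\sqrt{1+L}$.

\section{Discussion and Future Work} \label{sec5}

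We have extended the finite sample guarantee of \cite{He2024} from white open-loop inputs to all causal inputs, and sharpened its rate, by means of a two-pass SIM. The high-order ARX model is used only through its fitted values, so its coefficients need not be identifiable. Three limitations remain.
\begin{enumerate}
\item Constants: The bound of \cite{He2024} displays its dependence on the system, while ours does not track it. Our upper and lower bounds agree only up to system-dependent factors, and we do not claim the Cram\'er--Rao constant.
\item Logarithms: Consistency is proved when $\lambda/\log^2R\to\infty$, whereas $\lambda/\log R\to\infty$ suffices for measured regressors \cite{Lai1982}. We also do not show that the term $L$ is necessary for the worst input laws.
\item Explosive data: The plant may be unstable, but $p$ must be at least of order $\log R$. The theorem is therefore mainly useful when the signals grow subexponentially.
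\end{enumerate}

\end{document}
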